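# On admissible estimation of the largest and other ranked location parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $j$-th smallest of $k$ location parameters, whose ordering is unknown, under squared error loss. The estimator examined is the Pitman estimator, that is, the posterior mean under the uniform prior. For the largest and the smallest parameter it is shown to be admissible for every $k$ and every location family with $k+2$ moments. The same holds for the median of three. No other case can be added to this list: for uniform samples the estimator is inadmissible in all remaining cases, beginning with the second largest of four. This Stein effect for a single real estimand also occurs in the normal model. For all sufficiently large $k$, the Pitman estimator of a ranked normal mean is admissible if and only if that mean is the largest or the smallest. Explicit admissible estimators are given for normal and exponential populations.

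## 1. Introduction

Estimation of ranked parameters, when it is not known which population carries which rank, is the estimation counterpart of ranking and selection. Its decision-theoretic study began with Blumenthal and Cohen (1968a, b), who considered the larger of two location parameters. They showed that its posterior mean under the uniform prior is admissible under moment conditions. Dudewicz (1969) studied estimation of ranked means of several populations. For the different problem in which the ordering is known, see Cohen and Sackrowitz (1970).

Garg, Patra and Misra (2023) treated two general location families under a bowl-shaped loss and constructed several improvements on natural estimators of the larger parameter. Their work leads one to ask which estimators cannot be improved, and whether the answer persists for more than two populations. The Pitman estimator is the obvious candidate, since it is defined for every family and every rank. We know of no result on its admissibility for three or more populations.

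The classical theory does not suggest a clear answer. The Pitman estimator of one location parameter is admissible (Stein, 1959), while that of three normal means is not (James and Stein, 1961). For a single coordinate of a location vector, Portnoy (1975) and Berger (1976) found inadmissibility in higher dimensions, but with dependent coordinates. Here the populations are independent, and they interact only through the estimand. The answer turns out to depend on the rank.

1. The Pitman estimators of the largest and the smallest parameter are admissible for every $k$, under a moment condition alone. So is that of the median of three (Theorems 2.2 and 2.3).
2. For uniform samples of size at least two, the Pitman estimator is inadmissible in every other case (Theorem 4.1). Thus the first list contains exactly the cases of admissibility common to all such location models.
3. For normal populations, there is an absolute constant $k_0$ such that the Pitman estimator of every intermediate ranked mean is inadmissible when $k\ge k_0$ (Theorem 5.5).

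Throughout, $x_{(1)}\le\dots\le x_{(k)}$ are the ordered coordinates of $x\in\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, $e_i$ for the $i$-th unit vector, and $\mathbf 1_S=\sum_{i\in S}e_i$. Positive constants $C,c$ may change from line to line. They may depend on the model, in particular on $k$, but never on a prior.

Let $X_{i1},\dots,X_{in}$, $i=1,\dots,k$, be independent, with $X_{il}$ having the density $f(x-\theta_i)$. Here $n\ge1$, $f$ is known and $\theta\in\mathbb R^k$ is unknown. We assume

**(A)** $\int|x|^{k+2}f(x)\,dx<\infty$.

The monotone likelihood ratio assumption of Garg, Patra and Misra (2023) makes $f$ log-concave, so it implies (A) for every $k$. The estimand is $T(\theta)=\theta_{(j)}$, and the risk of an estimator $d$ is $R(\theta,d)=E_\theta(d(\mathbf X)-T(\theta))^2$. The Pitman estimator is

$$\delta_j(\mathbf x)=\frac1{m(\mathbf x)}\int\theta_{(j)}\prod_{i,l}f(x_{il}-\theta_i)\,d\theta,\qquad m(\mathbf x)=\int\prod_{i,l}f(x_{il}-\theta_i)\,d\theta .$$

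Let $\theta'$ be drawn from the posterior, and put $\xi=\theta'-\theta$ and $\tau=\|\xi\|$. The joint law of $\xi$ and the errors $X_{il}-\theta_i$ does not depend on $\theta$. Given the differences within sample $i$, the variables $X_{i1}-\theta_i'$ and $X_{i1}-\theta_i$ have the same law. Hence $\xi_i$ is a difference of two variables with density $f$, and $E\tau^{k+2}<\infty$. Since $|T(\theta')-T(\theta)|\le\tau$ and

$$\delta_j(\mathbf X)-T(\theta)=E[T(\theta+\xi)-T(\theta)\mid\mathbf X],$$

the risk of $\delta_j$ is bounded and continuous. Also, $\theta\mapsto P_\theta$ is continuous in total variation.

For a finite prior $\pi$ with compact support and Bayes estimator $\delta_\pi$, the regret of $\delta_j$ is

$$\Delta(\pi)=\sup_d\int\{R(\theta,\delta_j)-R(\theta,d)\}\,\pi(d\theta)=\int E_\theta(\delta_\pi-\delta_j)^2\,\pi(d\theta).\tag{1.1}$$

Section 2 proves admissibility by finding priors with small regret. Section 3 gives a criterion for inadmissibility and the lattice paths used to verify it. Sections 4 and 5 treat uniform and normal populations. Section 6 contains examples, and Section 7 concludes.

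## 2. Admissibility of the Pitman estimator

We use the method of Blyth (1951), with the Cauchy–Schwarz step of Brown and Hwang (1982) and Eaton (1992). The following bound charges a prior for varying in $\theta_i$ only where $\theta_i$ is close to $\theta_{(j)}$. It uses the fact that, for every rank $l$,

$$(\theta+te_i)_{(l)}\ne\theta_{(l)}\quad\Longrightarrow\quad|\theta_i-\theta_{(l)}|\le|t|.\tag{2.1}$$

**Lemma 2.1.** *If $g$ is continuous with compact support, then*

$$\Delta(g^2\,d\theta)\le k\sum_{i=1}^kE\Big[\tau^2\int_{|\eta_i-\eta_{(j)}|\le2\tau}\{g(\eta+\xi_ie_i)-g(\eta)\}^2\,d\eta\Big].$$

**Proof.** A subscript $\mathbf x$ denotes the posterior under the uniform prior. By (1.1), with $0/0=0$,

$$\Delta(g^2d\theta)=\int\frac{\operatorname{Cov}_{\mathbf x}(T,g^2)^2}{E_{\mathbf x}g^2}\,m(\mathbf x)\,d\mathbf x .$$

Let $\theta,\theta'$ be independent posterior draws. Their $2k$ coordinates are independent. Put

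$$\theta^{[i]}=(\theta_1',\dots,\theta_i',\theta_{i+1},\dots,\theta_k),\qquad g_i=g(\theta^{[i]}),\qquad T_i=T(\theta+(\theta_i'-\theta_i)e_i).$$

Telescoping, and then exchanging $\theta_i$ with $\theta_i'$, gives a covariance identity of Efron–Stein type (compare Chatterjee, 2008):

$$\operatorname{Cov}_{\mathbf x}(T,g^2)=\sum_iE_{\mathbf x}[T(\theta)(g_{i-1}^2-g_i^2)]=\frac12\sum_iE_{\mathbf x}[(T(\theta)-T_i)(g_{i-1}^2-g_i^2)].$$

Since $E_{\mathbf x}(g_{i-1}+g_i)^2\le4E_{\mathbf x}g^2$, the Cauchy–Schwarz inequality yields

$$\frac{\operatorname{Cov}_{\mathbf x}(T,g^2)^2}{E_{\mathbf x}g^2}\le k\sum_iE_{\mathbf x}[(T(\theta)-T_i)^2(g_{i-1}-g_i)^2].$$

After integration against $m(\mathbf x)d\mathbf x$, the pair $(\theta,\theta'-\theta)$ is distributed as the product of Lebesgue measure and the law of $\xi$. We have $|T(\theta)-T_i|\le\tau$. By (2.1), $T(\theta)\neq T_i$ forces $|\theta_i-\theta_{(j)}|\le\tau$, and then $\eta=\theta^{[i-1]}$ satisfies $|\eta_i-\eta_{(j)}|\le2\tau$. Changing variables from $\theta$ to $\eta$ completes the proof. ∎

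**Theorem 2.2.** *Let (A) hold. For every $k$, the estimators $\delta_k$ and $\delta_1$ are admissible for the largest and the smallest location parameter, respectively.*

**Proof.** By reflection it suffices to take $j=k$. Suppose that $R(\cdot,d)\le R(\cdot,\delta_j)$. Using the estimator $(d+\delta_j)/2$ in (1.1), we get

$$\frac14\int E_\theta(d-\delta_j)^2g^2(\theta)\,d\theta\le\Delta(g^2d\theta).$$

It is therefore enough to find functions $g$ that equal one on an arbitrary given cube and have arbitrarily small regret. Indeed, $P_\theta(d\ne\delta_j)=0$ then holds for almost every $\theta$, and by continuity for every $\theta$.

We cut off each order statistic on its own scale. Let $\chi(t)=\min\{1,(2-|t|)_+\}$ and

$$g(\theta)=\prod_{l=1}^k\chi(\theta_{(l)}/L_l).$$

For $\eta'=\eta+\xi_ie_i$,

$$|g(\eta')-g(\eta)|\le\sum_{l=1}^k\big|\chi(\eta'_{(l)}/L_l)-\chi(\eta_{(l)}/L_l)\big|\prod_{r<l}\chi(\eta_{(r)}/L_r).$$

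The $l$-th term is at most $\min(1,\tau/L_l)$. On the region $|\eta_i-\eta_{(k)}|\le2\tau$, by (2.1), it vanishes unless

$$|\eta_{(r)}|\le2L_r\ \ (r<l),\qquad|\eta_{(l)}|\le2L_l+\tau,\qquad\eta_{(k)}-\eta_{(l)}\le3\tau .$$

This set has volume at most $CL_1\cdots L_{l-1}(L_l+\tau)\tau^{k-l}$. As $(L+\tau)\min(1,\tau/L)\le2\tau$, Lemma 2.1 gives

$$\Delta(g^2d\theta)\le C\sum_{l=1}^kL_1\cdots L_{l-1}\,E\big[\tau^{k-l+3}\min(1,\tau/L_l)\big].$$

For fixed $L_1,\dots,L_{l-1}$, the $l$-th term tends to zero as $L_l\to\infty$, by dominated convergence. Choose $L_1$ large, then $L_2$, and so on. ∎

**Theorem 2.3.** *Let $k=3$ and let (A) hold. Then $\delta_2$ is admissible for $\theta_{(2)}$.*

**Proof.** Take $g(\theta)=G(\theta_{(1)},\theta_{(3)})$, where $G(u)=\min\{1,(2-\log|u|/\log L)_+\}$ on $\mathbb R^2$. Then $G=1$ for $|u|\le L$, and $\int|\nabla G|^2=2\pi/\log L$. We have

$$\{g(\eta+\xi_ie_i)-g(\eta)\}^2\le\tau^2\int_0^1\{\partial_ig(\eta+t\xi_ie_i)\}^2dt .$$

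The derivative $\partial_ig$ vanishes where coordinate $i$ is strictly the middle one. In Lemma 2.1, therefore, only points whose middle coordinate is within $3\tau$ of an extreme one contribute. Integrating out the middle coordinate gives $\Delta(g^2d\theta)\le CE\tau^5/\log L\to0$. We conclude as in Theorem 2.2. ∎

## 3. A criterion for inadmissibility

The next lemma is a version of the necessary condition for admissibility of Stein (1955).

**Lemma 3.1.** *Let $\gamma\ge0$ be continuous. Suppose that $\Delta(\pi)\ge\int\gamma\,d\pi$ for every finitely supported probability measure $\pi$. Then some estimator $\delta^*$ satisfies $R(\theta,\delta^*)\le R(\theta,\delta_j)-\gamma(\theta)$ for all $\theta$.*

**Proof.** Put $\beta=R(\cdot,\delta_j)-\gamma$, and let $\theta^1,\theta^2,\dots$ be dense in $\mathbb R^k$. The vectors of $\mathbb R^m$ that lie coordinatewise above $(R(\theta^r,d))_{r\le m}$ for some $d$ form a convex set. Its closure contains $(\beta(\theta^r))_{r\le m}$, since otherwise a separating hyperplane would give a prior violating the hypothesis. So there are estimators $d_m$ with $R(\theta^r,d_m)\le\beta(\theta^r)+1/m$ for $r\le m$.

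For each $r$, this sequence is eventually bounded in $L^2(P_{\theta^r})$. By weak compactness, Mazur's lemma and a diagonal argument, suitable convex combinations of its tails converge $P_{\theta^r}$-almost surely for every $r$. Let $\delta^*$ be the limit where it exists, and zero elsewhere. Convexity and Fatou's lemma give $R(\theta^r,\delta^*)\le\beta(\theta^r)$.

Risks under truncated squared error are continuous, so $R(\cdot,\delta^*)$ is lower semicontinuous. As $\beta$ is continuous, the inequality extends to all $\theta$. ∎

### 3.1 A class of paths

From here to the end of Section 5, let $1<j<k$ unless stated otherwise, and put $D(x)=x_{(j+1)}-x_{(j-1)}$. We shall see that a prior with small regret is nearly constant under movements of the coordinates that are tied at rank $j$. This motivates the following definition.

**Definition 3.1.** Let $\mathcal C=\{z\in\mathbb Z^k:z_1\le\dots\le z_k\}$. A *step* is a move from $z\in\mathcal C$ to $z\pm\mathbf 1_S\in\mathcal C$, where $j\in S\subset\{l:z_l=z_j\}$. A *path* is a sequence of points joined by steps.

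The proof of the next lemma uses the random path method for transience (see Lyons and Peres, 2016).

**Lemma 3.2.** *Let $p\ge2$ and $\max(j-1,k-j)>(p-1)^2$. For every summable $\omega:\mathcal C\to[0,\infty)$ there is an infinite path $z^0=0,z^1,\dots$ such that*

$$\sum_t\omega(z^t)^{1/p}\le C\Big(\sum_{z\in\mathcal C}\omega(z)\Big)^{1/p},\qquad\sum_t(1+D(z^t))^{-2}\le C,$$

*where $C$ depends only on $k$ and $p$. In particular, $|z^t|\to\infty$.*

**Proof.** By reflection, assume $j-1>(p-1)^2$. Choose $\alpha$ with

$$\frac{p-1}{j-1}<\alpha<\frac1{p-1},$$

and put $\ell_m=\lceil2^{\alpha m}\rceil\le2^m$. For $m\ge1$ take independent random integers: $A_{m,l}$ uniform on $((l-1)\ell_m,l\ell_m]$ for $l<j$, and $H_m$ uniform on $(k2^m,k2^{m+1}]$. Write $A_m=(A_{m,l})_{l<j}$, and set $A_0=0$, $H_0=0$.

Stage $m$ of the path leads from $(A_{m-1},H_{m-1},\dots,H_{m-1})$ to $(A_m,H_m,\dots,H_m)$ in four parts.

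- (a) Raise coordinates $j,\dots,k$ together to $H_m$.
- (b) Lower coordinate $j$ alone to $A_{m-1,j-1}$.
- (c) Lower it further to zero, carrying along the lower coordinates as they are met. Then raise coordinates $1,\dots,j$ together, leaving coordinate $l$ behind at $A_{m,l}$, until height $A_{m,j-1}$ is reached.
- (d) Raise coordinate $j$ alone to $H_m$.

Each point is visited a bounded number of times in a stage. Parts (a), (b) and (d) have at most $C2^m$ steps. They visit a given point only if its first $j-1$ coordinates equal $A_{m-1}$ or $A_m$, which has probability at most $C2^{-\alpha m(j-1)}$. Part (c) has at most $C2^{\alpha m}$ steps. It visits a given point only if its last coordinate equals $H_m$, which has probability at most $2^{-m}$. By Hölder's inequality,

$$E\sum_{\text{stage }m}\omega(z^t)^{1/p}\le C\Big(2^{m\{p-1-\alpha(j-1)\}/p}+2^{m\{\alpha(p-1)-1\}/p}\Big)\Big(\sum_z\omega(z)\Big)^{1/p}.$$

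Both exponents are negative, so some realization satisfies the first bound. The second holds for every realization, because $D\ge2^m$ throughout stage $m\ge2$. ∎

A path can also be followed from any nearby point.

**Lemma 3.3.** *Let $z\to z'$ be a step, and let $y\in\mathcal C$ satisfy $\|y-z\|\le s$. There is a path of at most $5s+1$ steps from $y$ to a point $y'$ with $\|y'-z'\|\le s$, which stays within maximum-norm distance $s+1$ of $z$.*

**Proof.** The set $S$ moved by the step is a block $\{l_1,\dots,l_2\}$ containing $j$. Starting from $y$, lower coordinate $j$ to the level of coordinate $l_1$, carrying along those in between. Then raise coordinates $l_1,\dots,j$ to the level of coordinate $l_2$ in the same way. After at most $4s$ steps, all coordinates in $S$ have a common value in $[z_j-s,z_j+s]$.

Now move them together to $z_j'$, pushing any other coordinate that is in the way. This takes at most $s+1$ steps. A coordinate $l>l_2$ can only be raised, and not beyond $z_j'\le z_l'=z_l$, so it moves towards $z_l$. The case $l<l_1$ is symmetric. ∎

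## 4. Dominance result for uniform populations

**Theorem 4.1.** *Let $f$ be the uniform density on $(-1/2,1/2)$, let $n\ge2$ and $1\le j\le k$. Then $\delta_j$ is admissible if and only if $j\in\{1,k\}$ or $k\le3$.*

**Proof.** In view of Section 2, let $1<j<k$ and $k\ge4$. Then Lemma 3.2 applies with $p=2$.

Put $a_i=\max_lX_{il}-1/2$ and $b_i=\min_lX_{il}+1/2$. The box $B=\prod_i[a_i,b_i)$ is sufficient. It has density $1\{\theta\in B\}$ with respect to

$$\mu(dB)=\prod_in(n-1)(1-b_i+a_i)^{n-2}\,da_i\,db_i,\qquad0<b_i-a_i<1 .$$

The estimate $\delta_j(B)$ is the average of $T$ over $B$. For a finitely supported prior $\pi$, put

$$w(B)=\int_B\{T-\delta_j(B)\}\,d\pi,\qquad\psi(B)=w(B)^2/\pi(B).$$

Then $\Delta(\pi)=\int\psi\,d\mu$.

*Step 1: a random grid.* Let $\varepsilon=1/(32k^2)$. For $i\le k$ and $m\in\mathbb Z$, take independent $t_{i,m}$ uniform on $[m/4-\varepsilon,m/4+\varepsilon]$. Define the cells $B_z=\prod_i[t_{i,z_i},t_{i,z_i+1})$ for $z\in\mathbb Z^k$. Let $\mathcal B$ consist of all cells and all unions $B_z\cup B_{z+e_i}$.

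The endpoint vectors of these boxes are uniformly distributed on pairwise disjoint cubes of side $2\varepsilon$ in $\mathbb R^{2k}$. On these cubes the density of $\mu$ is bounded below. Hence $E\sum_{\mathcal B}\psi\le C\Delta(\pi)$, and we fix a grid with

$$\sum_{B\in\mathcal B}\psi(B)\le C\Delta(\pi).\tag{4.1}$$

*Step 2: adjacent cells.* Let $u(z)=\pi(B_z)/\operatorname{vol}(B_z)$. Take $z'=z+e_i$, and let $v,v'$ be the volumes of $B_z,B_{z'}$. For $B=B_z\cup B_{z'}$, the estimate $\delta_j(B)$ is the volume-weighted mean of $\delta_j(B_z)$ and $\delta_j(B_{z'})$. Therefore

$$w(B)-w(B_z)-w(B_{z'})=\frac{vv'}{v+v'}\{\delta_j(B_{z'})-\delta_j(B_z)\}\{u(z')-u(z)\}.$$

On each of the three boxes, $|w|\le C\sqrt\psi\,(\sqrt{u(z)}+\sqrt{u(z')})$. It follows that

$$|\delta_j(B_{z'})-\delta_j(B_z)|\,\big|\sqrt{u(z')}-\sqrt{u(z)}\big|\le C\{\psi(B)+\psi(B_z)+\psi(B_{z'})\}^{1/2}.\tag{4.2}$$

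Suppose now that $z_{(j)}\in\{z_i,z_i+1\}$. For the unperturbed grid $t_{i,m}=m/4$,

$$\delta_j(B_{z'})-\delta_j(B_z)=\frac14\int_0^1P(\text{coordinate }i\text{ of }z+Y+te_i\text{ has rank }j)\,dt,$$

where $Y$ is uniform on $[0,1]^k$. The integrand is $1$-Lipschitz in $t$. By symmetry among tied coordinates, it is at least $1/k$ at $t=0$ or at $t=1$. So the difference is at least $1/(8k^2)$. Perturbing the grid changes each estimate by at most $\varepsilon$. Thus the first factor in (4.2) is at least $1/(16k^2)$.

*Step 3: summation along a path.* Let $\omega(z)$ be the sum of $\psi$ over the boxes of $\mathcal B$ made of cells $B_y$ with $\|y-z\|\le1$. By (4.1), $\sum_z\omega(z)\le C\Delta(\pi)$.

Carry out a step $z\to z+\mathbf 1_S$ one coordinate at a time. At each intermediate point $y$ we have $y_{(j)}\in\{z_j,z_j+1\}$, and the coordinate about to be raised equals $z_j$. So Step 2 applies to each of these moves. For a step $z\to z'$ in either direction we obtain

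$$\big|\sqrt{u(z')}-\sqrt{u(z)}\big|\le C\sqrt{\omega(z)}.$$

Sum this along the path of Lemma 3.2. Since $u$ has finite support, $u(0)\le C\Delta(\pi)$. The cell $B_0$ contains $[1/16,3/16]^k$, so $\Delta(\pi)\ge c\,\pi([1/16,3/16]^k)$. Lemma 3.1 now applies with a nonzero $\gamma$ supported in this cube. ∎

## 5. Dominance result for normal populations

By sufficiency and scaling, we may suppose that $\mathbf X\sim N_k(\theta,I)$. Normal posteriors cannot be split as the boxes were, and we use analytic continuation instead.

Let $\varphi$ be the $N_k(0,I)$ density, and let $\pi$ be a finitely supported probability measure. The functions

$$U(x)=\int\varphi(x-\theta)\,\pi(d\theta),\qquad V(x)=\int T(\theta)\varphi(x-\theta)\,\pi(d\theta),\qquad\delta_j(x)=\int T(\theta)\varphi(x-\theta)\,d\theta$$

are entire on $\mathbb C^k$. With $F=V-\delta_jU$, we have $\Delta(\pi)=\int_{\mathbb R^k}F^2/U$. Define the local mass and the local regret by

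$$M(x)=\int e^{-|x-\theta|}\,\pi(d\theta),\qquad\mathcal E(x)=\int_{\mathbb R^k}(1+|x-u|)^{-k-1}\frac{F(u)^2}{U(u)}\,du .$$

They satisfy

$$\begin{gathered}M(x')\le e^{|x-x'|}M(x),\qquad\mathcal E(x')\le(1+|x-x'|)^{k+1}\mathcal E(x),\\ \mathcal E(x)\le\Delta(\pi),\qquad\sum_{z\in\mathbb Z^k}\mathcal E(z)\le C\Delta(\pi).\end{gathered}\tag{5.1}$$

Where coordinate $i$ has rank $j$ by a wide margin, $F$ is close to $\partial_iU$. The difficulty is to control $\partial_iU$ at ties. There the corners of $T$ make $\delta_j$ grow rapidly in imaginary directions. The relation $\delta_jU=V-F$ then prevents $U$ from growing in those directions, and this lets us continue the smallness of $\partial_iU$ up to the tie.

Two lemmas on entire functions are needed. The first is a standard division estimate (compare Hörmander, 1962). The second is a finite-radius form of the Phragmén–Lindelöf argument behind the uncertainty principle of Hardy (1933).

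**Lemma 5.1.** *Let $g,h$ be entire on $\mathbb C^k$, and let $|\zeta-z|\le r$ with $g(\zeta)\ne0$. With suprema taken over the ball of radius $3r$ about $z$,*

$$|h(z)|\le\frac{\sup|gh|\,\sup|g|}{|g(\zeta)|^2}.$$

**Proof.** Restrict to a complex line through $z$ and $\zeta$. Let $\langle\cdot\rangle$ denote the average over its circle of radius $3r$ about $z$, and put $A=\sup|g|$. The function $\log|g/A|$ is subharmonic and nonpositive, and the Poisson kernel at $\zeta$ is at least $1/2$. Hence $\langle\log|g/A|\rangle\ge2\log|g(\zeta)/A|$. Now use $\log|h(z)|\le\langle\log|gh|\rangle-\langle\log|g|\rangle$. ∎

**Lemma 5.2.** *Let $0<\lambda\le1$ and $\kappa=e^{-5\pi^2/\lambda}$. Let $\Psi$ be entire on $\mathbb C$, with*

$$|\Psi(z)|\le e^{|z|^2}\ \ (|z|\le\rho),\qquad|\Psi(\mathrm iy)|\le1\ \ (-\rho\le y\le\rho),\qquad|\Psi(t)|\le e^{-\lambda t^2}\ \ (0\le t\le\rho).$$

*Then $|\Psi(0)|\le e^{-\kappa\rho^2}$.*

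**Proof.** On the quarter disc $z=re^{\mathrm i\alpha}$, $r\le\rho$, $0\le\alpha\le\pi/2$, consider the harmonic function

$$h(z)=\operatorname{Im}\{z^2(\log(z/\rho)-\mathrm i\pi/2)\}=r^2\{\sin2\alpha\,\log(r/\rho)+(\alpha-\pi/2)\cos2\alpha\}.$$

The subharmonic function $\log|\Psi|-(2\lambda/\pi)h$ is at most $0$ on the two radii and at most $2\rho^2$ on the arc. The harmonic measure of the arc at $z$ is

$$\frac2\pi\arg\frac{\rho^2+z^2}{\rho^2-z^2}\le\frac{4r^2}{\pi\rho^2}.$$

Since $1+8/\pi<4$, it follows that

$$\log|\Psi(re^{\mathrm i\alpha})|\le r^2\{4-(2\lambda/\pi)|\sin2\alpha|\log(\rho/r)\}.$$

By reflection this also holds for $-\pi/2\le\alpha\le0$. In the left half disc we use the bound $4r^2$. Averaging over the circle of radius $r$ gives

$$\log|\Psi(0)|\le r^2\{4-(2\lambda/\pi^2)\log(\rho/r)\}.$$

Take $r^2=\kappa\rho^2$. ∎

The next lemma is the main estimate. It is essential that its exponent does not depend on $k$.

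**Lemma 5.3.** *For each $m\ge1$ there is $a_m\in(0,1/2]$, depending only on $m$, with the following property. Let $x_1\le\dots\le x_k$, let $m\le k-j+1$, and put $G=x_{j+m}-x_j$, where $x_{k+1}=\infty$. Then*

$$|\partial_jU(x)|\le CM(x)\Big\{\big(\mathcal E(x)/M(x)\big)^{a_m}+e^{-a_mG^2}\Big\}.$$

**Proof.** The statement is homogeneous in $\pi$ and invariant under a common translation of all coordinates. We may therefore assume $M(x)=1$ and $x_j=0$, so that $|T(\theta)|\le|\theta-x|$. Write $\mathcal E=\mathcal E(x)$.

*Step 1: three bounds.* For $w=u+\mathrm iy$ with $u,y\in\mathbb R^k$,

$$(1+|\theta-x|)\,|\varphi(x+w-\theta)|\le Ce^{|y|^2/2+2|u|}e^{-|x-\theta|}.$$

Consequently

$$|U(x+w)|+|V(x+w)|+|\delta_j(x+w)|\le Ce^{|y|^2/2+2|u|}.\tag{5.2}$$

By Cauchy's inequality this proves the lemma when $\mathcal E\ge1$. So assume $\mathcal E<1$.

Next, let $H(w)=F(x+w)\exp(-\sum_lw_l^2)$. By (5.2), its norms in $L^2(\mathbb R^k)$ satisfy $\|H(\cdot+\mathrm iy)\|_2\le Ce^{2|y|^2}$ and $\|H\|_2^2\le C\mathcal E$. As $H$ is real on $\mathbb R^k$, a shift of contour gives

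$$\|H(\cdot+\mathrm iy)\|_2^2=\int H(u+2\mathrm iy)H(u)\,du\le C\mathcal E^{1/2}e^{8|y|^2}.$$

The mean value inequality on a unit ball of $\mathbb C^k$ yields $|H(w)|\le C\mathcal E^{1/4}e^{4(|y|+1)^2}$. Hence

$$|F(x+w)|\le C\mathcal E^{1/4}e^{4|w|^2}.\tag{5.3}$$

Finally, suppose that $x'\in\mathbb R^k$ has *margin* $d\ge0$, meaning that $x_l'\le x_j'-d$ for $l<j$ and $x_l'\ge x_j'+d$ for $l>j$. We have

$$F(x')-\partial_jU(x')=\int(T(\theta)-\theta_j)\,\varphi(x'-\theta)\,\{\pi(d\theta)-U(x')\,d\theta\}.$$

Here $|T(\theta)-\theta_j|\le2|\theta-x'|$, and $T(\theta)=\theta_j$ when $|\theta-x'|<d/\sqrt2$. Using $re^{-r^2/2}\le Ce^{-r-2r^2/5}$ and $U\le CM$, we get

$$|F(x')-\partial_jU(x')|\le CM(x')e^{-d^2/5}.\tag{5.4}$$

*Step 2: choice of a cluster.* Let $\rho_0>0$ satisfy $4\rho_0\le G$ and $\mathcal E\le e^{-24\rho_0^2}$. We shall prove

$$|\partial_jU(x)|\le Ce^{-c_m\rho_0^2},\tag{5.5}$$

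with $c_m\in(0,1]$ depending only on $m$. Taking $\rho_0$ as large as permitted then gives the lemma with $a_m=c_m/24$.

Let $\eta=\eta(m)\in(0,1)$ be a constant to be fixed in Step 5. Consider the $m$ distances $|x_l-x_j|$ with $j-1\le l\le j+m-1$ and $l\ne j$. For some $\rho\in\{\rho_0,\eta\rho_0,\dots,\eta^m\rho_0\}$, none of them lies in $(4\eta\rho,4\rho)$. Put

$$S=\{l:\ j-1\le l\le j+m-1,\ |x_l-x_j|\le4\eta\rho\}.$$

This is a block containing $j$. All coordinates above the block are at least $4\rho$ from $x_j$. If $j-1\notin S$, so are all coordinates below it. By (5.3), for every fixed $r$,

$$|F(x+w)|\le C_re^{-\rho^2}\qquad(|w|\le\rho+r).\tag{5.6}$$

If $S=\{j\}$, then (5.4) and (5.6) give $|\partial_jU(x)|\le Ce^{-\rho^2}$, which implies (5.5). So let $|S|\ge2$.

*Step 3: the real direction.* Choose a unit vector $v$, supported on $S$ and strictly increasing on $S$, with $\sum_lv_l=0$. If $j-1\in S$, require also $v_j>0$. We use one fixed choice for each of the finitely many shapes of the block.

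There is then $\lambda_0=\lambda_0(m)\in(0,1]$, independent of $\eta$, such that $x+tv$ has margin $\lambda_0t$ for $0\le t\le\rho$. Within $S$ this follows from the monotonicity of $v$. Below $S$, when $j-1\in S$, it follows from $v_j>0$. All remaining coordinates stay at least $3\rho$ away.

Put $\Psi(z)=(\partial_jU)(x+zv)$ and $\lambda=\lambda_0^2/5$. From (5.1), (5.4) and (5.6), and from (5.2) with Cauchy's inequality, we obtain

$$|\Psi(t)|\le e^{C(\rho+1)-\lambda t^2}\ \ (0\le t\le\rho),\qquad|\Psi(z)|\le e^{C(\rho+1)+|z|^2}\ \ (|z|\le\rho).\tag{5.7}$$

*Step 4: the imaginary direction.* Let $\Phi$ be the standard normal distribution function. For real $x'$,

$$\delta_j(x')=\int\{1_{s>0}-P(N(s)\ge j)\}\,ds,$$

where $N(s)$ is a sum of independent Bernoulli variables with means $\Phi(s-x_l')$. Let $N'(s)$ be the part of the sum outside $S$. Write $r=|S|$ and $\partial_S=\prod_{l\in S}\partial_l$, and let $\bar x'$ be the mean of the $x_l'$, $l\in S$. The probability is affine in each Bernoulli mean, so

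$$\partial_S\delta_j(x')=\pm(2\pi)^{-r/2}\exp\Big\{-\frac12\sum_{l\in S}(x_l'-\bar x')^2\Big\}\int E[\beta_{j-N'(s)}]\,e^{-r(s-\bar x')^2/2}\,ds.\tag{5.8}$$

Here $\beta_q=\sum_{h\ge q}(-1)^{r-h}\binom rh$. This equals $(-1)^{r-q}\binom{r-1}{q-1}$ for $1\le q\le r$, and zero otherwise.

Obtain $x^*$ from $x$ by lowering the coordinates below $S$ by $K_0$ and raising those above $S$ by $K_0$. At $x'=x^*$, with probability tending to one as $K_0\to\infty$, $j-N'(s)$ equals the position of $j$ within $S$. This convergence is uniform in $x$ and in $|s-\bar x|\le K_0/2$. Hence, for a suitable $K_0=K_0(k)$, the integral in (5.8) at $x^*$ has modulus at least $c$.

That integral is constant along the real line $x^*+tv$, since $v$ is supported on $S$ and has sum zero. Analytic continuation in $t$ gives, for real $y$,

$$|\partial_S\delta_j(x^*+\mathrm iyv)|\ge c\,e^{y^2/2-B/2},\qquad B=\sum_{l\in S}(x_l-\bar x)^2\le16m\eta^2\rho^2 .$$

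By Cauchy's inequality, some $\zeta$ within distance $\sqrt k(K_0+1)$ of $x+\mathrm iyv$ satisfies $|\delta_j(\zeta)|\ge c\,e^{y^2/2-B/2}$.

Let $|y|\le\rho$. On a ball of any fixed radius about $x+\mathrm iyv$, both $|\delta_j|$ and $|\delta_jU|=|V-F|$ are at most $e^{y^2/2+C(\rho+1)}$, by (5.2) and (5.6). Apply Lemma 5.1 with $g=\delta_j$ and $h=U$. The factors $e^{y^2}$ cancel, and $|U|\le e^{B+C(\rho+1)}$ on the unit ball about $x+\mathrm iyv$. Therefore

$$|\Psi(\mathrm iy)|\le e^{B+C(\rho+1)}\qquad(|y|\le\rho).\tag{5.9}$$

*Step 5: conclusion.* By (5.7) and (5.9), Lemma 5.2 applies to $e^{-B-C(\rho+1)}\Psi$. Its constant $\kappa$ depends only on $m$. Fix $\eta$ by $16m\eta^2=\kappa/2$. Then

$$|\partial_jU(x)|=|\Psi(0)|\le e^{-\kappa\rho^2/2+C(\rho+1)}\le Ce^{-\kappa\rho^2/4}.$$

This is (5.5) with $c_m=\kappa\eta^{2m}/4$. ∎

**Corollary 5.4.** *There are an absolute constant $a\in(0,1/2]$ and a constant $b=b(k)\in(0,a]$ such that, at every $x\in\mathbb R^k$ with $x_i=x_{(j)}$,*

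$$|\partial_iU|\le C\{M^{1-a}\mathcal E^a+(1+D)^{-2}M^{1-b}\mathcal E^b\}.$$

**Proof.** Relabel the coordinates so that $x$ is ordered and $i=j$. Put $a=a_1$ and $\varepsilon=\mathcal E/M$. Since $|\partial_jU|\le CM$, we may assume $\varepsilon\le1$.

One of the two gaps adjacent to $x_j$ is at least $D/2$. Lemma 5.3 with $m=1$, after the reflection $\theta\mapsto-\theta$ if necessary, bounds $|\partial_jU|/M$ by $C(\varepsilon^a+e^{-aD^2/4})$. With $m=k-j+1$ it gives the bound $C\varepsilon^{2b}$, where $b=\frac12\min_{m\le k}a_m$. The smaller of the two bounds is at most $C(\varepsilon^a+\varepsilon^be^{-aD^2/8})$. ∎

**Theorem 5.5.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$ normal populations with a known common variance and $1\le j\le k$, the estimator $\delta_j$ is admissible if and only if $j\in\{1,k\}$. For every other $j$ there are an estimator $\delta^*$ and constants $c,N>0$ such that*

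$$R(\theta,\delta^*)\le R(\theta,\delta_j)-c\,(1+|\theta|)^{-N}\qquad\text{for all }\theta\in\mathbb R^k .$$

**Proof.** The extreme ranks are covered by Theorem 2.2. Put $p=1/a$, and choose $k_0$ with $(k_0-1)/2>(p-1)^2$. For $k\ge k_0$, Lemma 3.2 then applies to every $1<j<k$.

We verify the hypothesis of Lemma 3.1 with $\gamma(\theta)=c(1+|\theta|)^{-N}$. By (1.1), $\Delta$ is convex in $\pi$ and invariant under permutations of the coordinates. Since $\gamma$ is symmetric, we may assume that $\pi$, and hence $U$, is symmetric.

Let $(z^t)$ be the path of Lemma 3.2 for $\omega=\mathcal E$, and write $\Delta=\Delta(\pi)$. By (5.1),

$$\sum_t\mathcal E(z^t)^a\le C\Delta^a,\qquad\sum_t(1+D(z^t))^{-2}\le C.\tag{5.10}$$

For $y\in\mathbb Z^k$, let $s(y)$ be the maximum-norm distance from $(y_{(1)},\dots,y_{(k)})$ to the path. Then $|s(y)-s(y')|\le\|y-y'\|$ and $s(y)\le\|y\|$. Put $q=(k+2)/b$ and

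$$K=\sup_{y\in\mathbb Z^k}U(y)(1+s(y))^{-q}\in(0,\infty).$$

Every $\theta$ is within distance $\sqrt k/2$ of a lattice point. Therefore

$$M(y)\le C\sum_{y'\in\mathbb Z^k}e^{-|y-y'|}U(y')\le CK(1+s(y))^q.\tag{5.11}$$

Fix $y\in\mathcal C$ and write $s=s(y)$. Starting at a nearest point of $(z^t)$, apply Lemma 3.3 to each later step $z^t\to z^{t+1}$. This produces a path from $y$ to infinity. Its piece with index $t$ has at most $5s+1$ steps and stays within distance $s+1$ of $z^t$. By (5.1) and (5.11), on the line segments of that piece,

$$M\le CK(1+s)^q,\qquad\mathcal E\le\min\{\Delta,\,C(1+s)^{k+1}\mathcal E(z^t)\},\qquad(1+D)^{-2}\le\frac{C(1+s)^2}{(1+D(z^t))^2}.$$

On the segment of a step, every moving coordinate equals the $j$-th order statistic, so Corollary 5.4 applies to it. Also $U\to0$ at infinity. Integrating along the new path and using (5.10), we find

$$U(y)\le C(1+s)^{q(1-b)+k+2}\{K^{1-a}\Delta^a+K^{1-b}\Delta^b\}.$$

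The exponent of $1+s$ equals $q$. Taking the supremum over $y$, and using symmetry, gives

$$1\le C\{(\Delta/K)^a+(\Delta/K)^b\}.$$

Hence $K\le C\Delta$. With $N=q+k+1$ we conclude that

$$\int(1+|\theta|)^{-N}\pi(d\theta)\le C\sum_{y\in\mathbb Z^k}(1+|y|)^{-N}U(y)\le CK\le C\Delta(\pi).$$

Lemma 3.1 completes the proof. ∎

## 6. Applications

We apply the results to the two models considered by Garg, Patra and Misra (2023).

**Example 6.1.** Let the populations be $N(\theta_i,\sigma^2)$, with $\sigma$ known and sample means $\bar X_i$. By Theorem 2.2,

$$\delta_k(\mathbf X)=\int_{-\infty}^\infty\Big\{1_{s>0}-\prod_{i=1}^k\Phi\Big(\frac{\sqrt n\,(s-\bar X_i)}\sigma\Big)\Big\}\,ds$$

is admissible for the largest mean, for every $k$. By Theorem 5.5, the same prior gives inadmissible estimators of the second largest mean and of the middle ranked means once $k\ge k_0$.

**Example 6.2.** Let $f(x)=\sigma^{-1}e^{-x/\sigma}$ for $x>0$, with $\sigma$ known, and put $Y_i=\min_lX_{il}$. The posterior probability that $\theta_{(k)}\le s$ is $\exp\{-(n/\sigma)\sum_i(Y_i-s)_+\}$. Integrating between consecutive order statistics gives

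$$\delta_k(\mathbf X)=Y_{(k)}-\frac\sigma n+\frac\sigma n\sum_{r=2}^k\frac1{r(r-1)}\exp\Big\{-\frac n\sigma\sum_{i=1}^k\big(Y_i-Y_{(k-r+1)}\big)_+\Big\}.$$

By Theorem 2.2, this correction of the natural estimator $Y_{(k)}-\sigma/n$ is admissible for every $k$.

## 7. Conclusions

The Pitman estimator of $\theta_{(j)}$ is admissible in all location models satisfying (A) if and only if $j\in\{1,k\}$ or $k\le3$. The number of populations never produces a Stein effect for the largest parameter. For intermediate ranks the effect begins at four populations in uniform samples, and it occurs for all sufficiently large $k$ in the normal model.

The dominating estimators are obtained by a separation argument and are not explicit. The value of $k_0$ supplied by the proof is astronomically large, and we have not tried to optimize it. The exact normal threshold remains open, as does admissibility for intermediate ranks of four or more exponential populations.
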